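# Distance Measure Machines with Two Samples per Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what remains of the Wasserstein distance between two normal distributions when each is seen through a bag of $N$ points, far too few to approximate it. We consider the margin by which bags from different distributions are farther apart, on average, than bags from the same one. Our main result is that, for every $N\ge2$ and every dimension, this margin dominates, up to a universal constant, the squared Wasserstein distance between the two distributions smoothed by an explicit amount of Gaussian noise. The bound is sharp for every bag size and every covariance profile. It follows that a linear classifier on plug-in Wasserstein distances to templates separates normal distributions with bags of polynomial size, whereas the existing analysis requires exponential size. In high dimension, two points per bag can be enough.

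## 1 Introduction

A distance measure machine (Rakotomamonjy et al., 2018) represents a distribution by its dissimilarities to some templates and classifies this representation linearly. Its guarantee extends the theory of good similarity functions of Balcan et al. (2008) to empirical distributions, provided that each bag is close to its population. For the Wasserstein distance in $\mathbb R^d$, this takes exponentially many points in $d$.

The simulations of Rakotomamonjy et al. lie far outside this regime. They classify normal distributions by their covariance, with $30$ points per bag in dimension $50$. The Wasserstein embedding performs well there, and its accuracy is stable over a large range of dimensions. So how much of the separation between two distributions survives when the bags do not approximate them at all?

The relevant quantity is the mean distance between bags from different distributions, minus the mean distance between bags from the same one. It is known in generative modelling as the minibatch energy distance (Salimans et al., 2018), or the debiased minibatch loss (Fatras et al., 2021). Unlike the Sinkhorn divergence (Feydy et al., 2019), it can be negative.

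The closest result that we know is due to Papp and Sherlock (2022). At every sample size, they bound a one-sided centred estimator from below when the optimal map is a contraction. For normal distributions this requires ordered covariances, which excludes distinct covariances of equal trace. Other works control the bias of plug-in costs and plans as the sample size grows (Manole and Niles-Weed, 2024; Boïté et al., 2026; Jeon, 2026), or replace the bags by fitted normal distributions (Rippl et al., 2016). To our knowledge, even the sign of the margin between two arbitrary normal distributions had not been established.

Our contributions are the following. (a) We prove that the margin between normal distributions dominates a smoothed Wasserstein distance, uniformly in the bag size, the dimension and the covariances. (b) We show that this bound is sharp, and that it fails without normality. (c) We deduce a guarantee for distance measure machines that is free from the curse of dimensionality. The main technical step is a lower bound on the correlation that an optimal matching creates in each single coordinate.

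## 2 Framework

### 2.1 Setting

A bag $\hat\mu$ is the empirical distribution of $N\ge2$ independent samples from $\mu$. Distinct bags are independent. The dissimilarity is the unclipped squared distance $W_2^2$. We write $\mathcal B(\Sigma,\Sigma')=W_2(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))$ for the Bures metric. The letters $c,C$ denote positive universal constants that may change from line to line.

**Definition 1.** The margin between $\mu$ and $\nu$ at bag size $N$ is
$$\mathcal S_N(\mu,\nu)=\mathbf E\,W_2^2(\hat\mu,\hat\nu)-\tfrac12\mathbf E\,W_2^2(\hat\mu,\hat\mu')-\tfrac12\mathbf E\,W_2^2(\hat\nu,\hat\nu'),$$
where $\hat\mu'$ and $\hat\nu'$ are second bags from $\mu$ and $\nu$.

**Definition 2.** In a normal learning problem, an example with label $y\in\{-1,+1\}$ is a distribution $\mathcal N(m,\Sigma)$. Its mean $m\sim\mathcal N(m_y,\Sigma_0)$ is independent of its covariance $\Sigma$, which has any law such that
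$$(1-\eta)\Sigma_y\preceq\Sigma\preceq(1+\eta)\Sigma_y .$$
Here $0\le\eta<1$, and we assume that $\Sigma,\Sigma_+,\Sigma_-\preceq\lambda I$.

### 2.2 Dissimilarity between bags

Let $g_1,\dots,g_N,h_1,\dots,h_N$ be independent standard normal vectors in $\mathbb R^d$. For a $d\times d$ matrix $A$, define
$$\Phi(A)=\frac1N\,\mathbf E\max_{\sigma}\sum_{k=1}^N\langle g_k,Ah_{\sigma(k)}\rangle ,$$
where $\sigma$ ranges over permutations. Take $\mu=\mathcal N(m,PP^\top)$ and $\nu=\mathcal N(m',QQ^\top)$. Expanding the squares gives
$$\mathbf E\,W_2^2(\hat\mu,\hat\nu)=\|m-m'\|^2+\|P\|_F^2+\|Q\|_F^2-2\Phi(P^\top Q),\tag{1}$$
$$\mathcal S_N(\mu,\nu)=\|m-m'\|^2+\Phi(P^\top P)+\Phi(Q^\top Q)-2\Phi(P^\top Q).\tag{2}$$

The function $\Phi$ is convex and positively homogeneous, and $\Phi(UAV)=\Phi(A)$ for orthogonal $U,V$. It is therefore a nondecreasing function of the singular values. Moreover,
$$0\le\Phi(A)\le\mathbf E\max_l\langle A^\top g_1,h_l\rangle\le\sqrt{2\log N}\,\|A\|_F.\tag{3}$$
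In particular, when $\log N\ll d$, two bags from $\mathcal N(0,I)$ are at mean squared distance about $2d$, as two single points would be.

## 3 Learning with small empirical distributions

We first state how much of the margin survives sampling.

**Theorem 1.** *Let $N\ge2$, $\mu=\mathcal N(m,\Sigma)$ and $\nu=\mathcal N(m',\Sigma')$, with $\Sigma+\Sigma'\ne0$. Let $\tau>0$ be the solution of*
$$\det\big(I+(\Sigma+\Sigma')^2/\tau^2\big)=N .$$
*Then*
$$\mathcal S_N(\mu,\nu)\ge\|m-m'\|^2+c\,\mathcal B(\Sigma+\tau I,\Sigma'+\tau I)^2.\tag{4}$$
*In particular, if $\Sigma,\Sigma'\preceq\lambda I$, then*
$$\mathcal S_N(\mu,\nu)\ge\|m-m'\|^2+c\,\min\Big\{1,\sqrt{\tfrac{\log N}{d}}\Big\}\,\frac{\|\Sigma-\Sigma'\|_F^2}{\lambda}.\tag{5}$$

Up to a constant, sampling thus does no more harm to the margin than adding independent $\mathcal N(0,\tau I)$ noise to both populations. The noise level satisfies $\tau\le\|\Sigma+\Sigma'\|_F/\sqrt{\log N}$. No assumption is made on the rank or the conditioning of the covariances, and they need not commute. The margin is positive whenever $\mu\neq\nu$. The condition $N\ge2$ is needed, since $\mathcal S_1=\|m-m'\|^2$.

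We now turn this margin into a classifier.

**Theorem 2.** *For a normal learning problem, set*
$$\gamma=\mathcal S_N\big(\mathcal N(m_+,\Sigma_+),\mathcal N(m_-,\Sigma_-)\big),\qquad\kappa=\|\Sigma_0\|_{\rm op}+\lambda/N.$$
*Assume that $\gamma>0$ and $\eta\lambda\sqrt{d\log N}\le\gamma/24$. Draw $n$ positive templates $\hat\nu_j$ and $n$ negative templates $\hat\zeta_j$, each a bag of size $N$. There is an offset $b$, depending only on the problem and the templates, such that*
$$F(\hat\mu)=\frac1n\sum_{j=1}^n\big[W_2^2(\hat\mu,\hat\zeta_j)-W_2^2(\hat\mu,\hat\nu_j)\big]-b$$
*satisfies, for a new bag $\hat\mu$ of size $N$ with label $y$,*
$$\mathbf P\big(yF(\hat\mu)\le\gamma/2\big)\le\epsilon:=\frac C{\gamma^2}\Big[\kappa\|m_+-m_-\|^2+\frac dn\Big(\kappa^2+\frac{\lambda^2}N\Big)+\frac{\lambda^2\log N}N\Big].$$

The probability is over the templates and the new bag. By Markov's inequality, with probability at least $1-\delta$ over the templates, $F$ has error at most $\epsilon/\delta$ at margin $\gamma/2$.

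Suppose for instance that $m_+=m_-$ and $\eta=0$. With enough templates, (5) gives an error of at most
$$\frac{C\lambda^4\max\{d,\log N\}}{N\,\|\Sigma_+-\Sigma_-\|_F^4}.$$
For a fixed separation, a bag size linear in $d$ is therefore sufficient.

Both proofs are given in the appendix. They rest on the following result.

**Lemma 1.** *Let $Y,H\succeq0$ and $\tau>0$ satisfy $\det(I+Y^2/\tau^2)\le N$. Then*
$$\Phi(Y+H)\ge\Phi(Y)+c\,\operatorname{Tr}\big[HY(Y+\tau I)^{-1}\big].$$

Estimating $\Phi$ itself would not be enough, because the three terms in (2) nearly cancel. Lemma 1 bounds its gradient from below in every direction, including those that contribute almost nothing to the optimal matching.

## 4 Good dissimilarity for normal distributions

### 4.1 Sharpness of the margin

Inequality (4) can be reversed along dilations, for every $N$, $d$ and $\Sigma$.

**Proposition 1.** *In Theorem 1, if $\Sigma'=a^2\Sigma$ with $0\le a\le1$, then*
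$$\mathcal S_N(\mu,\nu)\le\|m-m'\|^2+40\,\mathcal B(\Sigma+\tau I,\Sigma'+\tau I)^2.$$

Some assumption on the distributions is also necessary. Take $N=2$ and centred $\mu,\nu$. Let $U,U'$ be independent differences of two samples from $\mu$, and define $V,V'$ likewise from $\nu$. Comparing the two possible matchings gives
$$4\mathcal S_2=\mathbf E|\langle U,U'\rangle|+\mathbf E|\langle V,V'\rangle|-2\mathbf E|\langle U,V\rangle|.$$
If $\mu$ is uniform on $\{\pm e_1,\pm e_2\}$ and $\nu$ is its rotation by $\pi/4$, this yields $\mathcal S_2=-(\sqrt2-1)^3/16<0$.

Finally, the offset in Theorem 2 matters. The population problem $\mathcal N(0,4I)$ against $\mathcal N(0,I)$ has margin $d$. Yet by (1) and (3), as long as $\log N<9d/32$, a bag from the first class is on average closer to the templates of the second class than to its own.

### 4.2 Discriminating normal distributions with the covariance

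Suppose that
$$m_+=m_-,\qquad\Sigma_0\preceq\beta\lambda I,\qquad\|\Sigma_+-\Sigma_-\|_F\ge u\lambda\sqrt d,\qquad\log N\le d.$$
By (5), (2) and (3),
$$c\,u^2\lambda\sqrt{d\log N}\le\gamma\le2\lambda\sqrt{2d\log N}.$$
For fixed $u$, this determines the order of the margin. If $\eta\le cu^2$, Theorem 2 gives
$$\epsilon\le\frac C{u^4}\Big[\frac1{Nd}+\frac{\beta^2+1/N}{n\log N}\Big].\tag{6}$$

The dimension only improves this bound. Even for $N=2$, the error tends to zero as $d$ and $n$ grow, at any relative speed.

The simulated classes of Rakotomamonjy et al. have tridiagonal covariances. A difference of $\theta$ in the off-diagonal entries contributes $2(d-1)\theta^2$ to $\|\Sigma_+-\Sigma_-\|_F^2$, so $u$ does not decay with $d$. Bound (6) is consistent with the two trends they report: accuracy grows with the number of templates and is stable in the dimension. It does not cover their exact protocol, which uses three classes, entropic regularization and a trained SVM.

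## 5 Conclusion

This paper shows that a Wasserstein distance measure machine does not need its bags to approximate their populations. For normal distributions, the margin at any bag size $N\ge2$ dominates a smoothed population distance, and this yields polynomial learning guarantees.

We have not proved a reverse inequality for all pairs of covariances, and we have not optimized the constants. It also remains to find which other families of distributions have a positive margin at every bag size.

## Appendix A. Proof of Lemma 1

We write $\varphi$ for the standard normal density. We use two classical facts about a standard normal vector $\xi$ and a Lipschitz function $f$.

- If $f$ is concave, then $\theta\mapsto\mathbf P(f(\xi)>\theta)$ is log-concave (Prékopa, 1973).
- Let $\mathcal I(p)$ be the value of $\varphi$ at the normal $p$-quantile. Gaussian isoperimetry (Sudakov and Tsirelson, 1974; Borell, 1975) and the coarea formula give
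$$\mathbf E\big[\|\nabla f(\xi)\|\,\mathbf 1_{0<f(\xi)\le\varepsilon}\big]\ge\int_0^\varepsilon\mathcal I\big(\mathbf P(f(\xi)>\theta)\big)\,d\theta.\tag{7}$$

We also use the elementary estimate $\mathcal I(p)\ge c\,p\sqrt{\log(1/p)}$ for $0<p\le2^{-1/8}$.

### A.1 Correlations and gaps

The case $Y=0$ is trivial. By invariance, we may assume that $Y=\operatorname{diag}(s_1,\dots,s_d)\ne0$.

Call the $g_k$ rows and the $h_l$ columns, and give the edge $(k,l)$ the weight $\langle g_k,Yh_l\rangle$. The alternating sum of the weights along any cycle is a nonzero polynomial in the samples, so it is almost surely nonzero. In particular, the optimal matching $\sigma$ is unique.

Let $R=\mathbf E[g_1h_{\sigma(1)}^\top]$. Changing the sign of one coordinate in all samples preserves their law and $\sigma$. Hence $R=\operatorname{diag}(r_1,\dots,r_d)$. Since the rows are exchangeable, $h_{\sigma(1)}$ is standard normal, so $|r_j|\le1$. If $s_j=0$, then $r_j=0$.

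Using $\sigma$ as a candidate matching gives
$$\Phi(A)\ge\langle R,A\rangle\quad\text{for all }A,\qquad\Phi(Y)=\langle R,Y\rangle.\tag{8}$$
Taking $A=R$ and applying (3), we get
$$\|r\|\le\sqrt{2\log N}.\tag{9}$$
By (8), $\Phi(Y+H)\ge\Phi(Y)+\sum_ir_iH_{ii}$. It therefore suffices to prove that
$$r_i\ge c\min\{1,s_i/\tau\}\quad\text{whenever }s_i>0.\tag{10}$$

We isolate one row, as in the cavity method (Mézard and Parisi, 1986). Let $\mathcal F_0$ be generated by all samples except $g_1$. The best weight of a matching that contains $(1,l)$ is
$$u_l=\langle g_1,Yh_l\rangle+w_l,$$
where $w_l$ is $\mathcal F_0$-measurable. Set
$$\Psi_l=u_l-\max_{l'\ne l}u_{l'},\qquad L=\sigma(1),\qquad\Gamma=\Psi_L .$$
Each $\Psi_l$ is concave in $g_1$, and almost surely $\Psi_l>0$ exactly when $L=l$. The gap $\Gamma$ is the weight lost when row $1$ is forced to change its partner. Inequality (10) will follow from Lemmas 4 and 5 below.

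### A.2 Two preliminary bounds

The tree in the next proof is the linkage tree of Sturmfels and Zelevinsky (1993).

**Lemma 2.** *Let $\pi_l=\mathbf P(L=l\mid\mathcal F_0)$. Then $\mathbf E\sum_l\pi_l^2\le2/(N+1)$.*

*Proof.* Add an independent row $g_0$. For $a\in\{0,\dots,N\}$, let $\sigma_a$ be the optimal matching of the rows other than $a$. Then
$$\mathbf E\sum_l\pi_l^2=\mathbf P\big(\sigma_0(1)=\sigma_1(0)\big).$$
Superpose these $N+1$ matchings. In the resulting multigraph, rows have degree $N$ and columns have degree $N+1$.

Suppose that its underlying simple graph contains a cycle. Shifting one unit of multiplicity along the cycle, in the better direction, preserves the degrees and strictly increases the total weight. Now join a dummy column once to every row. The new bipartite multigraph is $(N+1)$-regular, so by König's theorem it splits into $N+1$ perfect matchings. Each row is matched to the dummy column in exactly one of them. One of these matchings then beats the corresponding $\sigma_a$, which is a contradiction.

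The simple graph is thus a forest on $2N+1$ vertices, with at most $2N$ edges. No column has a single neighbour $a$, because $\sigma_a$ matches it to another row. Hence every column has exactly two neighbours.

Any pair $\{a,b\}$ with $\sigma_a(b)=\sigma_b(a)$ is the neighbourhood of a column, so there are at most $N$ such pairs. By exchangeability, the probability above is at most $N/\binom{N+1}2=2/(N+1)$. ∎

**Lemma 3.** *Let $\partial_j$ denote the derivative in the coordinate $g_{1j}$. Then*
$$\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\,\mathbf E\big[(\partial_j\Gamma)^2\mathbf 1_{\Gamma\le\varepsilon}\big]\le2s_jr_j.$$

*Proof.* We may assume that $s_j>0$. Freeze everything except $a=g_{1j}$. The $u_l$ are affine in $a$, with distinct slopes $s_jh_{lj}$.

The piecewise affine function $\Gamma$ vanishes exactly at the kinks of $U=\max_lu_l$. At a kink, its one-sided slopes are nonzero, and their absolute values are at most the jump of $U'$. Therefore
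$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int\Gamma'^2\mathbf 1_{\Gamma\le\varepsilon}\,\varphi\,da\le2\int\varphi\,dU'=2\int aU'(a)\varphi(a)\,da.$$
The right side has expectation $2s_jr_j$.

On each of the at most $N$ intervals where $L$ is constant, $\Gamma$ is concave, so $\int|\Gamma'|\mathbf 1_{\Gamma\le\varepsilon}\le2\varepsilon$ there. The expression under the limit is thus at most $4Ns_j\max_l|h_{lj}|$, and dominated convergence applies. ∎

### A.3 Small gaps create correlation

**Lemma 4.** *If $s_i>0$, then $r_i\ge\mathbf P(\Gamma\le s_i)/(8e)$.*

*Proof.* Put $t=s_i$, $a=g_{1i}$, $b=h_{1i}$ and $\Psi=\Psi_1$. Then $\Psi$ is the best weight of a matching that contains the edge $(1,1)$, minus the best weight of one that avoids it.

The weight of a matching that avoids this edge is affine in $(a,b)$. Hence, with the other variables frozen,
$$\Psi=tab-K(a,b),\qquad K\text{ convex}.$$
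Moreover, $\Psi$ is unchanged when rows and columns are swapped.

Use the coordinates $a+b$ and $q=(a-b)/\sqrt2$. We have $(\partial_q\Psi)^2\le(\partial_a\Psi)^2+(\partial_b\Psi)^2$. The swap symmetry, exchangeability of the columns and Lemma 3 then give
$$\limsup_{\varepsilon\downarrow0}\frac N\varepsilon\,\mathbf E\big[(\partial_q\Psi)^2\mathbf 1_{0<\Psi\le\varepsilon}\big]\le4tr_i.\tag{11}$$

Now freeze everything except $q$, and write $\psi(q)$ for $\Psi$. Since $ab=(a+b)^2/4-q^2/2$, the function $\psi(q)+tq^2/2$ is concave. The set $\{\psi>0\}$ is thus either empty or a bounded interval $(q_-,q_+)$, on which
$$\psi(q)\ge\tfrac t2(q-q_-)(q_+-q).\tag{12}$$

In the second case, let $\ell=q_+-q_-$ and $q_0=\min\{|q_-|,|q_+|\}$. By (12), the inner slopes of $\psi$ at both endpoints are at least $t\ell/2$ in absolute value. Therefore
$$\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\int\psi'^2\mathbf 1_{0<\psi\le\varepsilon}\,\varphi\,dq\ge\frac{t\ell}2\varphi(q_0).\tag{13}$$

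Next, suppose that $0<\psi(q)\le t$. If $|q|<q_0$, then $q_-\le-q_0$ and $q_+\ge q_0$, so (12) gives
$$q_0^2-q^2\le(q-q_-)(q_+-q)\le2.$$
Whether or not $|q|<q_0$, it follows that $\varphi(q)\le e\,\varphi(q_0)$. Hence
$$\int\mathbf 1_{0<\psi\le t}\,\varphi\,dq\le e\,\ell\,\varphi(q_0).$$

Combining this with (11) and (13), Fatou's lemma yields
$$4tr_i\ge\frac t{2e}\,N\,\mathbf P(0<\Psi\le t)=\frac t{2e}\,\mathbf P(\Gamma\le t).\qquad∎$$

### A.4 Small gaps are frequent

**Lemma 5.** *If $\prod_j(1+s_j^2/\tau^2)\le N$, then $\mathbf P(\Gamma\le t)\ge c\min\{1,t/\tau\}$ for all $t>0$.*

*Proof.* We first reveal a noisy version of the strong coordinates of $g_1$. Set $\alpha_j^2=\min\{1,\tau/s_j\}$, with $\alpha_j=1$ if $s_j=0$. Write
$$g_{1j}=(1-\alpha_j^2)^{1/2}z_j+\alpha_j\xi_j,$$
where $z$ and $\xi$ are independent standard normal vectors. Let $\mathcal F$ be generated by $\mathcal F_0$ and $z$, and define
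$$V_l(\theta)=\mathbf P(\Psi_l>\theta\mid\mathcal F),\qquad p_l=V_l(0)=\mathbf P(L=l\mid\mathcal F).$$

*Step 1: $p_L$ is often small.* By Jensen's inequality and Lemma 2, the conditional entropy of $L$ given $\mathcal F_0$ satisfies
$$\mathbf E\log\frac1{\pi_L}\ge\log\frac{N+1}2\ge\frac12\log N.$$
Revealing $z$ lowers it by at most the mutual information between $z$ and $g_1$, which is
$$\sum_j\log\frac1{\alpha_j}\le\frac14\sum_j\log\Big(1+\frac{s_j^2}{\tau^2}\Big)\le\frac14\log N.$$
Thus $Z=\log(1/p_L)$ has mean at least $\frac14\log N$.

Also $\mathbf P(p_L\le x)\le Nx$ for all $x>0$, so
$$\mathbf EZ^2\le\log^2N+2\log N+2\le9\log^2N.$$
The Paley–Zygmund inequality gives
$$\mathbf P\big(p_L\le N^{-1/8}\big)\ge1/576.\tag{14}$$

*Step 2: isoperimetry.* Suppose that $p_l>0$. Then $V_l$ is log-concave and positive near $0$. The rate $\chi_l=-(\log V_l)'(0+)$ is therefore finite, and
$$V_l(t)\le p_le^{-t\chi_l}.\tag{15}$$
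Define, along the sequence $\varepsilon=1/k$,
$$J_l=\liminf\frac1\varepsilon\,\mathbf E\big[\|\nabla_\xi\Psi_l\|^2\mathbf 1_{0<\Psi_l\le\varepsilon}\mid\mathcal F\big].$$
By (7) and the Cauchy–Schwarz inequality,
$$\Big(\int_0^\varepsilon\mathcal I(V_l(\theta))\,d\theta\Big)^2\le\big(V_l(0)-V_l(\varepsilon)\big)\,\mathbf E\big[\|\nabla_\xi\Psi_l\|^2\mathbf 1_{0<\Psi_l\le\varepsilon}\mid\mathcal F\big].$$
Dividing by $\varepsilon^2$ and passing to the limit, we obtain, when $J_l<\infty$,
$$\big(\mathcal I(p_l)/p_l\big)^2\le\chi_l\,J_l/p_l.\tag{16}$$

*Step 3: $J_L/p_L$ is rarely large.* Fatou's lemma and Lemma 3 give
$$\mathbf E\frac{J_L}{p_L}\le\mathbf E\sum_lJ_l\le2\sum_j\alpha_j^2s_jr_j=2\sum_j\min\{s_j,\tau\}\,r_j .$$
Since $\min\{1,x^2\}\log2\le\log(1+x^2)$, we have $\sum_j\min\{s_j,\tau\}^2\le\tau^2\log N/\log2$. By Cauchy–Schwarz and (9), it follows that
$$\mathbf E[J_L/p_L]\le4\tau\log N.$$

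By (14) and Markov's inequality, with probability at least $1/1152$ we have both
$$p_L\le N^{-1/8}\qquad\text{and}\qquad J_L/p_L\le4608\,\tau\log N.$$
On this event the left side of (16), for $l=L$, is at least $c\log N$. Hence $\chi_L\ge c/\tau$ there. Finally, by (15),
$$\mathbf P(\Gamma\le t)=\mathbf E\sum_l\big(V_l(0)-V_l(t)\big)\ge\mathbf E\big[1-e^{-t\chi_L}\big]\ge c\min\{1,t/\tau\}.\qquad∎$$

Lemmas 4 and 5 prove (10), and hence Lemma 1.

## Appendix B. Proof of Theorem 1

Take a singular value decomposition $\Sigma^{1/2}\Sigma'^{1/2}=U\Lambda V^\top$. Set $P=\Sigma^{1/2}U$ and $Q=\Sigma'^{1/2}V$, so that $P^\top Q=\Lambda\succeq0$. Define
$$X=P-Q,\qquad H=X^\top X,\qquad Y=\tfrac12(P+Q)^\top(P+Q),\qquad f(x)=\frac x{x+\tau}.$$
Then $P^\top P+Q^\top Q=Y+H/2$ and $0\preceq2\Lambda=Y-H/2\preceq Y$.

Subadditivity and monotonicity of $\Phi$ turn (2) into
$$\mathcal S_N-\|m-m'\|^2\ge\Phi(Y+H/2)-\Phi(Y).$$
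The nonnegativity obtained at this point is an instance of the matrix arithmetic–geometric mean inequality of Bhatia and Kittaneh (1990).

The matrix $Y$ has the same eigenvalues as
$$\tfrac12(P+Q)(P+Q)^\top=\Sigma+\Sigma'-\tfrac12XX^\top\preceq\Sigma+\Sigma'.$$
Hence $\det(I+Y^2/\tau^2)\le N$, and Lemma 1 gives
$$\mathcal S_N-\|m-m'\|^2\ge c\operatorname{Tr}[Hf(Y)].\tag{17}$$

We now couple the smoothed distributions. For $t\in[0,1]$, put
$$P_t=Q+tX,\qquad K_t=P_tP_t^\top+\tau I,\qquad B_t=XP_t^\top K_t^{-1}.$$
Then $\dot K_t=B_tK_t+K_tB_t^\top$. The solution of $\dot x_t=B_tx_t$ with $x_0\sim\mathcal N(0,K_0)$ therefore has law $\mathcal N(0,K_t)$ at time $t$. Its speed satisfies
$$\mathbf E\|\dot x_t\|^2=\operatorname{Tr}\big[XP_t^\top K_t^{-1}P_tX^\top\big]=\operatorname{Tr}\big[Hf(P_t^\top P_t)\big].$$
Furthermore,
$$P_t^\top P_t=t^2P^\top P+(1-t)^2Q^\top Q+2t(1-t)\Lambda\preceq2Y.$$
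Since $f$ is operator monotone, $f(P_t^\top P_t)\preceq f(2Y)\preceq2f(Y)$. Consequently
$$\mathcal B(\Sigma+\tau I,\Sigma'+\tau I)^2\le\mathbf E\|x_1-x_0\|^2\le2\operatorname{Tr}[Hf(Y)].$$
Together with (17), this proves (4).

For (5), take factors $\tilde P,\tilde Q$ of $\Sigma+\tau I$ and $\Sigma'+\tau I$, aligned as above. By the Bures formula, $\tilde X=\tilde P-\tilde Q$ has Frobenius norm $\mathcal B(\Sigma+\tau I,\Sigma'+\tau I)$. The identity $\Sigma-\Sigma'=\tilde X\tilde P^\top+\tilde Q\tilde X^\top$ then gives
$$\|\Sigma-\Sigma'\|_F^2\le4(\lambda+\tau)\,\mathcal B(\Sigma+\tau I,\Sigma'+\tau I)^2 .$$
Finally, $\log N\le\|\Sigma+\Sigma'\|_F^2/\tau^2$, so $\tau\le2\lambda\sqrt{d/\log N}$. ∎

## Appendix C. Proof of Theorem 2

The distance is translation invariant, so we may assume that $m_\pm=\pm v$. We condition throughout on $y$ and on the covariance matrices of all examples.

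Consider two bags $x_k=m+Pg_k$ and $x'_l=m'+Qh_l$. Let $A=P^\top Q$, so that $\|A\|_{\rm op}\le\lambda$. Write $M$ for the second moment of a bag, and use bars for sample means. Then
$$W_2^2(\hat\mu,\hat\nu)=M(\hat\mu)+M(\hat\nu)-2\langle\bar x,\bar x'\rangle-2G(\hat\mu,\hat\nu),$$
where
$$G=\frac1N\max_\sigma\sum_k\langle g_k,Ah_{\sigma(k)}\rangle-\langle\bar g,A\bar h\rangle,\qquad\mathbf EG=\Phi(A).$$

Choose
$$b=\frac1n\sum_j\big[M(\hat\zeta_j)-M(\hat\nu_j)\big]+\Phi(\Sigma_+)-\Phi(\Sigma_-).$$
Then $F=T_1+T_2-\Phi(\Sigma_+)+\Phi(\Sigma_-)$, with
$$T_1=2\langle\bar x,w\rangle,\qquad T_2=\frac2n\sum_j\big[G(\hat\mu,\hat\nu_j)-G(\hat\mu,\hat\zeta_j)\big].$$
Here $w$ is the average of the sample means of the positive templates, minus that of the negative ones.

*Mean.* The vectors $\bar x$ and $w$ are independent, with means $yv$ and $2v$. Hence $\mathbf E[yT_1]=\|m_+-m_-\|^2$.

The quantity $\Phi(\Sigma^{1/2}\Sigma'^{1/2})$ is nondecreasing and $\frac12$-homogeneous in each covariance. Each $\mathbf EG$ is therefore within a factor $1\pm\eta$ of its value at the class covariances. By (3), that value is at most $\lambda\sqrt{2d\log N}$. Using (2), we obtain
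$$\mathbf E[yF]\ge\gamma-4\eta\lambda\sqrt{2d\log N}\ge\tfrac34\gamma.$$

*Variance.* The covariances of $\bar x$ and $w$ are at most $\kappa I$ and $2\kappa I/n$. Hence
$$\operatorname{Var}T_1\le6\kappa\|m_+-m_-\|^2+8\kappa^2d/n.$$

For $T_2$ we use the Gaussian Poincaré inequality $\operatorname{Var}f(\xi)\le\mathbf E\|\nabla f(\xi)\|^2$. Given the standardized test samples $g$, the $2n$ terms of $T_2$ are independent, and
$$\nabla_{h_l}G=N^{-1}A^\top(g_{\sigma^{-1}(l)}-\bar g).$$
This gives $\mathbf E\operatorname{Var}(T_2\mid g)\le8\lambda^2d/(nN)$.

Next, $\nabla_{g_k}\mathbf E[G\mid g]=N^{-1}A\,\mathbf E[h_{\sigma(k)}\mid g]$. For every unit vector $e$,
$$\big\langle e,\mathbf E[h_{\sigma(k)}\mid g]\big\rangle\le\mathbf E\max_l\langle e,h_l\rangle\le\sqrt{2\log N}.$$
So $\mathbf E[G\mid g]$ is $\lambda\sqrt{2\log N/N}$-Lipschitz in $g$, and
$$\operatorname{Var}\mathbf E[T_2\mid g]\le32\lambda^2\log N/N.$$

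Since $\operatorname{Var}F\le2\operatorname{Var}T_1+2\operatorname{Var}T_2$, Chebyshev's inequality with deviation $\gamma/4$ gives the claimed bound. It holds uniformly in the variables on which we conditioned. ∎

## Appendix D. Proof of Proposition 1

Let $s_j$ be the eigenvalues of $\Sigma$. Put $\tau_0=\tau/(1+a^2)$, so that $\prod_j(1+s_j^2/\tau_0^2)=N$, and set
$$E=\sum_j\frac{s_j^2}{s_j+\tau_0}.$$
The inequality $\log(1+x^2)\le2x^2/(1+x)$ gives $\tau_0\log N\le2E$.

By (8), (9) and $|r_j|\le1$,
$$\Phi(\Sigma)=\sum_js_jr_j\le\sum_{s_j>\tau_0}s_j+\Big(2\log N\sum_{s_j\le\tau_0}s_j^2\Big)^{1/2}\le2E+\big(4\tau_0E\log N\big)^{1/2}\le5E.$$
By (2), it follows that
$$\mathcal S_N-\|m-m'\|^2=(1-a)^2\Phi(\Sigma)\le5(1-a)^2E.$$

On the other hand, since $\tau\le2\tau_0$,
$$\mathcal B(\Sigma+\tau I,a^2\Sigma+\tau I)^2=\sum_j\frac{(1-a^2)^2s_j^2}{\big(\sqrt{s_j+\tau}+\sqrt{a^2s_j+\tau}\big)^2}\ge\frac{(1-a)^2}8E.$$
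Comparing the last two bounds proves the proposition. ∎
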